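# An equal-area rule for parameter choice with underestimated noise level: stability and quasi-optimality on average over noise levels

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J20, 47A52, 46B10

**Keywords:** Ill-posed problem; Inexact noise level; Tikhonov regularization; Lavrentiev regularization; Oracle inequality; Superreflexivity

## Abstract

We consider the regularization of ill-posed problems when the supposed noise level may be too small by an unknown factor $c$. For the Tikhonov method in Hilbert spaces we take one equation from the family of Hämarik, Palm and Raus and select its solution by an equal-area principle. The resulting rule converges for every $c$. Its worst-case error ratio, averaged over a geometric sequence of noise levels, is at most $C\exp(Cc^{2/3})$ for every operator and every nonzero solution. For compact operators whose consecutive singular values have bounded ratios, no method improves the exponent $2/3$, and the averaging cannot be omitted.

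With other exponents, the upper estimate extends to the Lavrentiev method in arbitrary Banach spaces, to methods satisfying the hypotheses of the balancing principle, and to nonlinear variational regularization under a variational source condition. In contrast, the Lavrentiev version of the classical rule of Raus is stable for all nonnegative operators on all closed subspaces of a Banach space exactly when the space is superreflexive.

## 1. Introduction

Let $A\in\mathcal L(H,F)$ act between real Hilbert spaces, scaled so that $\|A\|=1$, and let $u_*\ne0$ be the minimum-norm solution of

$$Au=f. \tag{1}$$

We are given noisy data $\tilde f$ and a guess $\delta$ of the noise level. All that is known about the guess is that

$$\|\tilde f-f\|\le c\delta \quad\text{with an unknown } c\ge1. \tag{2}$$

The Tikhonov approximation is $u_\alpha=(\alpha I+A^*A)^{-1}A^*\tilde f$. A superscript $+$ marks quantities computed from exact data. The usual benchmark for a choice of $\alpha$ is

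$$E(\delta)=\inf_{\alpha>0}\Big\{\|u_\alpha^+-u_*\|+\frac{\delta}{2\sqrt\alpha}\Big\}. \tag{3}$$

By a *method* we mean any mapping $(\tilde f,\delta)\mapsto\hat u$, which may depend on $A$. Its *error ratio* for the problem (1) is

$$\Gamma_c(\delta)=\sup_{\|\tilde f-f\|\le c\delta}\frac{\|\hat u-u_*\|}{E(\delta)}. \tag{4}$$

Using $E(c\delta)$ in the denominator would change this ratio by a factor of at most $c^{2/3}$. A method is *quasi-optimal* [4] if $\Gamma_1(\delta)$ is bounded independently of $A$, $u_*$ and $\delta$. It is *stable* if, for all $u_*$ and $c$, its largest error under (2) tends to zero as $\delta\to0$.

One would like to have both properties. To describe what is known, put

$$B_\alpha=\sqrt\alpha(\alpha I+AA^*)^{-1/2},\qquad D_\alpha=I-B_\alpha^2,\qquad \rho_\alpha=B_\alpha(Au_\alpha-\tilde f).$$

(1) *Rules that trust the noise level.* The modified discrepancy principle $\|\rho_\alpha\|=b\delta$ of Raus [2] and Gfrerer [3] is quasi-optimal, and so is the balancing principle [5]. These rules are not stable. Replacing $\delta$ by $\ell(\delta)\delta$, with $\ell(\delta)\to\infty$ slowly, restores stability. For smooth solutions this costs the unbounded factor $\ell(\delta)^{2/3}$ at every small noise level.

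(2) *Rule R1′.* Raus [6,7] proved that the largest solution of $\|D_\alpha^k\rho_\alpha\|=b\delta$, $k>0$, is a stable choice. A two-step refinement is given in [8]. The error estimates known to us for these rules involve data-dependent constants or conditions.

(3) *The family of Hämarik, Palm and Raus* [1]. Up to a power of $1+\alpha$, its main equations are

$$\frac{\|D_\alpha^k\rho_\alpha\|^2}{\|D_\alpha^{3s/4}\rho_\alpha\|^{4/3}}=b\delta^{2/3}. \tag{5}$$

They may have several solutions. In [1], quasi-optimal estimates are obtained for the *smallest* solution if $s/2\le k\le3s/4$. Stability, without an error estimate, is obtained for the *largest* solution if $k>s/2$.

(4) *Rules based on other information.* Heuristic rules, such as that of Hanke and Raus [10], cannot converge for all noise [9] and are analysed under noise conditions [11]. For a priori rules with a known source set, the effect of a wrong noise level is quantified in [12].

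The numerical study in [1] compares rules by averaging error ratios over, among other things, an essentially geometric sequence of noise levels. This suggests the following worst-case notion.

**Definition 1.** A method is *quasi-optimal in the mean* if for every $c\ge1$ there is a number $K(c)$, independent of $A$ and $u_*$, such that

$$\frac1N\sum_{n=1}^N\Gamma_c(2^{-n}\delta_0)\le K(c)\qquad\text{for all } N\ge1,\quad \|u_*\|\le\delta_0\le2\|u_*\|.$$

Here the solution is fixed and arbitrary, and the worst noise is chosen anew at each level. Our main result is that such a method exists.

**Theorem 1.** *Let $b>0$, and let $\alpha(\delta)$ be a global minimizer on $(0,1]$ of*

$$\Phi(\alpha)=\|\rho_\alpha\|^{2/3}+b\,\delta^{2/3}\ln(1/\alpha). \tag{6}$$

*This rule is stable, and it is quasi-optimal in the mean with*

$$K(c)=C\big(b+c\,e^{Cc^{2/3}/b}\big).$$

*For $\delta_0$ as in Definition 1 and every single $\delta\le\delta_0$,*

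$$\Gamma_c(\delta)\le C\big(c\,e^{Cc^{2/3}/b}+b\ln(2\delta_0/\delta)\big).$$

*The constant $C$ is absolute.*

The interior critical points of $\Phi$ are exactly the solutions of (5) with $k=1/2$ and $s=0$. So the equation is already in [1], and what is new is the selection among its solutions. We know of no earlier oracle inequality that allows every $c$, has no factor growing as $\delta\to0$, and assumes nothing about the solution or the structure of the noise.

The rapid growth of $K(c)$ is unavoidable. For the class of compact operators in Theorem 3, the mean ratios $K_1$ and $K_c$ of any method satisfy

$$K_1\ln(1+c+K_c)\ge \mathrm{const}\cdot c^{2/3}.$$

For each $b\ge1$ and all large $c$, Theorem 1 attains this bound up to a constant factor.

Section 2 motivates the rule and states it in general form. Section 3 verifies its hypotheses for four classes of methods. Sections 4 and 5 contain the upper and lower estimates. Section 6 determines the Banach spaces in which rule R1′ remains stable.

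## 2. Motivation of the rule

We have $\rho_\alpha=-B_\alpha^3\tilde f$, and the spectral theorem gives $\alpha\frac{d}{d\alpha}\|\rho_\alpha\|^2=3\|D_\alpha^{1/2}\rho_\alpha\|^2$. Hence, for $\tilde f\ne0$,

$$g(\alpha):=\frac{\|D_\alpha^{1/2}\rho_\alpha\|^2}{\|\rho_\alpha\|^{4/3}}=\alpha\frac{d}{d\alpha}\|\rho_\alpha\|^{2/3}.$$

Neither extreme solution of $g(\alpha)=b\delta^{2/3}$ in $(0,1]$ satisfies Definition 1. To see this, take $A=\operatorname{diag}(1,\sigma)$ with small $\sigma$.

*The smallest solution.* Let $u_*=(1,0)$ and $\tilde f=(1,c\delta)$ with $c>(4b)^{3/2}$. Then $g(0+)=0$, while $g(\sigma^2)\to(c\delta)^{2/3}/4>b\delta^{2/3}$ as $\sigma\to0$. The smallest solution therefore lies below $\sigma^2$. Its error is at least $c\delta/(2\sigma)$, which is arbitrarily large.

*The largest solution.* Let $u_*=(1,1)$ and $\tilde f=f$. Then $g(\sigma)\le8\sigma^{5/3}$. For a suitable $\delta$ of order $\sigma^{5/2}$, the largest solution is thus at least $\sigma$, and its error is at least $1/2$. Taking $\alpha=\sigma^3$ in (3) gives $E(\delta)=O(\sigma)$. So one term of the mean is at least of order $\delta^{-2/5}$, among only $O(\ln(1/\delta))$ terms.

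The function $\Phi$ compares two solutions by a signed area:

$$\Phi(\alpha_2)-\Phi(\alpha_1)=\int_{\alpha_1}^{\alpha_2}\big(g(\alpha)-b\delta^{2/3}\big)\,d\ln\alpha .$$

As $\delta$ varies, the choice jumps from one solution to another when the areas above and below the level $b\delta^{2/3}$ are equal. This is Maxwell's construction from thermodynamics, and we call the rule the *equal-area rule*.

The idea behind Theorem 1 is as follows. Suppose that $\|\rho_\alpha\|$ has a plateau of height $T$ and logarithmic length $\ell$. The rule treats it as noise only if $(T/\delta)^{2/3}\lesssim b\ell$. If the plateau was in fact signal, this decision loses a factor of about $(T/\delta)^{2/3}$, hence at most about $b\ell$. The plateaus of a fixed solution above the level $\delta$ have total length $O(\ln(1/\delta))$, which is also the number of noise levels in the mean.

This reasoning does not depend on the Tikhonov method. Consider approximations $u_h$, $h\in\Omega$, where $\Omega$ is $(0,1]$ or the grid $\{1,\frac12,\frac14,\dots\}$. Let $d(h)\ge0$ be a discrepancy computed from the data.

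**Rule EA.** *Fix $b>0$ and $0<\theta\le1$, and put*

$$J_\delta(h)=\frac1b\Big(\frac{d(h)}{\delta}\Big)^\theta+\ln\frac1h .$$

*Choose any $\hat h\in\Omega$ with $J_\delta(\hat h)\le\inf_\Omega J_\delta+1$.*

Minimization of (6) is the case $h=\sqrt\alpha$, $d(h)=\|\rho_\alpha\|$, $\theta=2/3$, with $2b$ in place of $b$.

In [1] the function $g$ carries the additional factor $(1+\alpha)^2$. This replaces $\ln(1/\alpha)$ in (6) by $\int_\alpha^1a^{-1}(1+a)^{-2}da$, which lowers $J_\delta$ by an amount between $0$ and $1$. The tolerance in Rule EA therefore covers that version too.

On the grid one can proceed downwards from $h=1$ and stop when $\ln(1/h)$ exceeds the least value of $J_\delta$ found so far.

Minimizing a penalized discrepancy is an old device, familiar from Mallows' criterion [13]. The Hanke–Raus rule [10] minimizes, in essence, $\ln d(h)+\ln(1/h)$. Our results depend on the particular combination of the power $\theta$ with a logarithmic penalty.

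## 3. Properties of the discrepancy functions

Let $\operatorname{err}(h)$ be the error of $u_h$. Let $E$ be a nondecreasing benchmark with $E(0+)=0$, determined by the exact problem. For data with noise level at most $\eta$, we require the following with constants $L\ge1$ and $\delta_0>0$.

- **(A1)** $|d(h)-d^+(h)|\le L\eta$.
- **(A2)** $\operatorname{err}(h)\le L\{E(d^+(h)+\eta)+\eta/h\}$.
- **(A3)** If $t>0$ and $LhE(t)\le t$, then $d^+(h)\le t$.
- **(A4)** $E(yt)\le Ly^\theta E(t)$ for $y\ge1$, $t>0$, and $\delta_0/L\le E(\delta_0)\le L\delta_0$.

The first two lemmas use standard estimates for the modified discrepancy (cf. [2,3,14]). In both, $\eta\ge\|\tilde f-f\|$ and $\|u_*\|\le\delta_0\le2\|u_*\|$.

**Lemma 1.** *For the Tikhonov method with $h=\sqrt\alpha$, $d(h)=\|\rho_\alpha\|$ and the benchmark (3), conditions (A1)–(A4) hold with $\theta=2/3$ and $L=4$.*

**Proof.** (A1) follows from $\|B_\alpha\|\le1$. Let $\mu$ be the spectral measure of $u_*$ for $A^*A$, and let $\beta(\alpha)=\|u_\alpha^+-u_*\|$. Then

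$$\beta^2=\int\frac{\alpha^2\,d\mu}{(\alpha+\lambda)^2},\qquad (d^+)^2=\int\frac{\alpha^3\lambda\,d\mu}{(\alpha+\lambda)^3},\qquad \frac{d\beta^2}{d\alpha}=\frac{2(d^+)^2}{\alpha^2}.$$

Both $\beta$ and $d^+$ increase, and $d^+\le h\beta$.

From $\beta(y^{2/3}\alpha)\le y^{2/3}\beta(\alpha)$ we get $E(yt)\le y^{2/3}E(t)$. Also $E\le\|u_*\|$, and $\beta(\alpha)\ge\|u_*\|/2$ for $\alpha\ge1$. Hence $\delta_0/4\le E(\delta_0)\le\delta_0$, which gives (A4).

For $\gamma\le\alpha$, integration yields $\beta(\alpha)\le\beta(\gamma)+\sqrt2\,d^+(h)/\sqrt\gamma$. For $\gamma\ge\alpha$ this holds by monotonicity. Therefore

$$d^+(h)/h\le\beta(\alpha)\le E(2\sqrt2\,d^+(h))\le2E(d^+(h)).$$

Together with $\|u_\alpha-u_\alpha^+\|\le\eta/(2h)$, this proves (A2). Since $E(t)/t$ is nonincreasing, $d^+(h)>t$ implies $t\le2hE(t)$. This proves (A3). □

A bounded operator $A$ on a real Banach space is *nonnegative* with constant $M\ge1$ if $S_\alpha=\alpha(\alpha I+A)^{-1}$ exists and $\|S_\alpha\|\le M$ for all $\alpha>0$. Since $S_\alpha A=\alpha(I-S_\alpha)$, we have $S_\alpha u\to0$ as $\alpha\to0$ for every $u\in\overline{\mathcal R(A)}$.

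**Lemma 2.** *Let $A$ be nonnegative, $\|A\|\le1$ and $0\ne u_*\in\overline{\mathcal R(A)}$. For the Lavrentiev method $u_\alpha=(\alpha I+A)^{-1}\tilde f$, put*

$$h=\alpha,\qquad d(h)=\|S_\alpha^2\tilde f\|,\qquad E(t)=\inf_{\alpha>0}\{\|S_\alpha u_*\|+t/\alpha\}.$$

*Then (A1)–(A4) hold with $\theta=1/2$ and $L=L(M)$.*

**Proof.** (A1) is immediate. Put $\beta(\alpha)=\|S_\alpha u_*\|=\|u_\alpha^+-u_*\|$. The identity $S_\gamma=[\frac\gamma\alpha I+(1-\frac\gamma\alpha)S_\gamma]S_\alpha$ gives

$$\|S_\gamma x\|\le M\|S_\alpha x\|\quad(\gamma\le\alpha),\qquad \|S_\gamma x\|\le(1+M)\frac\gamma\alpha\|S_\alpha x\|\quad(\gamma\ge\alpha).$$

The second inequality implies $E(yt)\le(1+M)y^{1/2}E(t)$. For $\alpha\ge1$ we have $\|u_*\|=\|(I+A/\alpha)S_\alpha u_*\|\le2\beta(\alpha)$. Thus $\delta_0/4\le E(\delta_0)\le\delta_0$, as before.

Next, $\frac{d}{d\gamma}S_\gamma u_*=\gamma^{-2}S_\gamma^2f$. The first inequality therefore gives $\beta(\alpha)\le\beta(\gamma)+M^2d^+(\alpha)/\gamma$ for $\gamma\le\alpha$, and $\beta(\alpha)\le M\beta(\gamma)$ for $\gamma\ge\alpha$. Consequently

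$$\frac{d^+(\alpha)}{(1+M)\alpha}\le\beta(\alpha)\le M^2E(d^+(\alpha)).$$

Since $\|u_\alpha-u_\alpha^+\|\le M\eta/\alpha$, conditions (A2) and (A3) follow as in Lemma 1. □

The next lemma has the usual hypotheses of Lepskii's balancing principle (cf. [5]). The method need not be linear.

**Lemma 3.** *Let $\Omega$ be the grid. Suppose that, in some normed space,*

$$\|u_h-u_h^+\|\le\eta/h,\qquad\|u_h^+-u_*\|\le\beta(h),$$

*where $\beta$ is nondecreasing and $\beta(0+)=0$. Put*

$$d(h)=\sup_{h'\le h}h'\|u_h-u_{h'}\|,\qquad E(t)=\inf_{h\in\Omega}\{\beta(h)+t/h\}.$$

*Then (A1)–(A4) hold with $\theta=1$, $L=2$ and any positive $\delta_0\ge\beta(1)$.*

**Proof.** (A1) follows from the triangle inequality. (A4) follows from $E(yt)\le yE(t)$ and $t\le E(t)\le\beta(1)+t$. For every $h'$ we have $\|u_h^+-u_*\|\le\beta(h')+d^+(h)/h'$, which gives (A2).

If $2hE(t)\le t$, any minimizer $h'$ in the definition of $E(t)$ satisfies $h'\ge h$. Hence $d^+(h)\le2h\beta(h)\le2hE(t)\le t$. □

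An unknown constant in the estimate of $\|u_h-u_h^+\|$ can be included in $\eta$, and thus in the unknown factor $c$.

Finally, let $G$ be any mapping from a set $D$ into a normed space. Let $P:D\to[0,\infty)$ be a penalty, $f=G(u_*)$ and $\|\tilde f-f\|\le\eta$. Assume that for $h\in\Omega$ the infimum

$$V(h)=\inf_{u\in D}\{\|G(u)-\tilde f\|+hP(u)\}$$

is attained at some $u_h$. Value functions are used for parameter choice in [16], and variational source conditions are discussed in [15].

**Lemma 4.** *Let an error measure $\mathcal E\ge0$ satisfy*

$$\mathcal E(u)\le P(u)-P(u_*)+E(\|G(u)-f\|),\qquad u\in D, \tag{7}$$

*where $E\not\equiv0$ is concave and nondecreasing, with $E(0)=E(0+)=0$. Put $\operatorname{err}(h)=\mathcal E(u_h)$ and $d(h)=2V(h)-V(2h)$. Then (A1)–(A4) hold with $\theta=1$, any $\delta_0>0$, and $L$ depending only on $E(\delta_0)/\delta_0$.*

**Proof.** Concavity gives (A4). Since $V(2h)\le2V(h)$ for any data, $d$ and $d^+$ are nonnegative. From $|V-V^+|\le\eta$ we get $|d-d^+|\le3\eta$.

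Testing $V(2h)$ with $u_h$ gives $\|G(u_h)-\tilde f\|\le d(h)$. Testing $V(h)$ with $u_*$ gives $P(u_h)\le P(u_*)+\eta/h$. By (7),

$$\mathcal E(u_h)\le\eta/h+E(d^+(h)+4\eta)\le\eta/h+4E(d^+(h)+\eta).$$

For (A3), note that $V^+(h)\le hP(u_*)$. By (7), $V^+(2h)\ge2hP(u_*)+\inf_{s\ge0}\{s-2hE(s)\}$. Thus

$$d^+(h)\le\sup_{s\ge0}\{2hE(s)-s\}.$$

If $2hE(t)\le t$, the expression in braces is at most $t$ for $s\le t$ and nonpositive for $s\ge t$. □

## 4. Convergence and quasi-optimality in the mean

**Theorem 2.** *Assume (A3) and (A4). There are a constant $C=C(L,\theta)$ and a function $Y\ge0$, independent of the noise and of $c$, such that*

$$\frac1N\sum_{n=1}^NY(2^{-n}\delta_0)\le C(1+b),\qquad Y(\delta)\le C\big(1+b\ln(2\delta_0/\delta)\big) \tag{8}$$

*for all $N\ge1$ and $\delta\le\delta_0$, and the following holds. If $\delta\le\delta_0$, $c\ge1$, and the data satisfy (A1) and (A2) with $\eta=c\delta$, then Rule EA gives*

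$$\operatorname{err}(\hat h)\le C\big\{c\,e^{Cc^\theta/b}+Y(\delta)\big\}E(\delta), \tag{9}$$

$$\operatorname{err}(\hat h)\le Cc\,e^{Cc^\theta/b}E(\delta_*),\qquad\delta_*:=\delta\big(1+b\ln(2\delta_0/\delta)\big)^{1/\theta}. \tag{10}$$

*In particular, the rule is stable.*

**Proof.** Let $J_\delta^+$ be the functional of Rule EA with $d^+$ in place of $d$. Define

$$U(\delta)=\inf_\Omega J_\delta^+,\qquad Y(\delta)=b\{1+U(\delta)-U(2\delta)\}.$$

The function $U$ is nonnegative and nonincreasing.

We first estimate $U$. By (A4), $E(\delta)\ge\delta/L^2$ for $\delta\le\delta_0$. Hence there is a grid point $h_0$ with

$$\frac{\delta}{2L^2E(\delta)}<h_0\le\frac{\delta}{L^2E(\delta)}.$$

By (A3), $d^+(h_0)\le\delta$. Therefore

$$U(\delta)\le\frac1b+\ln\frac{2L^2E(\delta)}{\delta}\le\frac1b+\ln\frac{2L^3\delta_0}{\delta}. \tag{11}$$

This proves the second part of (8). The first part follows because the sum telescopes:

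$$\sum_{n=1}^NY(2^{-n}\delta_0)\le bN+bU(2^{-N}\delta_0)\le bN+1+b\ln(2^{N+1}L^3).$$

Now consider noisy data. Since $|x^\theta-y^\theta|\le|x-y|^\theta$ for $x,y\ge0$, condition (A1) gives $|J_\delta-J_\delta^+|\le(Lc)^\theta/b$. Thus

$$J_\delta^+(\hat h)\le U(\delta)+1+2(Lc)^\theta/b. \tag{12}$$

As $\ln(1/\hat h)\le J_\delta^+(\hat h)$, inequalities (11) and (12) bound the propagated noise:

$$\frac{c\delta}{\hat h}\le2eL^2c\,\exp\Big(\frac{1+2(Lc)^\theta}{b}\Big)E(\delta). \tag{13}$$

To bound $d^+(\hat h)$, we use $\hat h$ as a test point at the level $2\delta$. We have $J_{2\delta}^+(\hat h)\ge U(2\delta)$, so by (12)

$$(1-2^{-\theta})\Big(\frac{d^+(\hat h)}{\delta}\Big)^\theta=b\{J_\delta^+(\hat h)-J_{2\delta}^+(\hat h)\}\le Y(\delta)+2(Lc)^\theta .$$

Hence $y=(d^+(\hat h)+c\delta)/\delta\ge1$ satisfies $y^\theta\le C(Y(\delta)+c^\theta)$. By (A4),

$$E(y\delta)\le C(Y(\delta)+c^\theta)E(\delta).$$

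Inserting this and (13) into (A2) proves (9).

By (8) we also have $y\delta\le Cc\delta_*$, so $E(y\delta)\le Cc^\theta E(\delta_*)$. This proves (10). Stability follows because $\delta_*\to0$. □

**Proof of Theorem 1.** Apply Lemma 1 and Theorem 2 with $2b$ in place of $b$. □

In (9), the noise enters only through the term $c\,e^{Cc^\theta/b}$. The unfavourable noise levels are determined by the exact problem. Among the first $N$ levels, those with $Y>T$ form a proportion of at most $C(1+b)/T$.

If $d^+(h)$ lies between two positive multiples of $h^a$ for some $a>0$, then $U(\delta)=a^{-1}\ln(1/\delta)+O(1)$. In that case $Y$ is bounded, and so is the error ratio at *every* level $\delta\le\delta_0$.

The paper [1] closes by asking about stochastic noise. For noise taking values in the data space, Theorem 2 gives the following.

**Corollary 1.** *In the setting of Lemma 1, 2 or 4, let $\tilde f=f+\delta Z$, where $\mathbb E\exp(\lambda\|Z\|^\theta)<\infty$ for all $\lambda>0$. Assume that $\operatorname{err}(\hat h)$ is measurable. Then, for $1\le r<\infty$ and $\delta\le\delta_0$,*

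$$\big(\mathbb E\operatorname{err}(\hat h)^r\big)^{1/r}\le C'\min\{(1+Y(\delta))E(\delta),\;E(\delta_*)\},$$

*where $C'$ depends only on $L,\theta,b,r$ and the law of $\|Z\|$.*

**Proof.** Use (9) and (10) with $c=\max(1,\|Z\|)$ and integrate. The function $Y$ is not random. □

By Fernique's theorem this covers every Gaussian $Z$ in a separable Banach space, with unknown size and covariance. For comparison, the discrepancy principle without an emergency stop can diverge in mean square for Gaussian noise [17].

## 5. Optimality of the rule

Fix $A$. For an arbitrary method, put

$$K_c=\sup_{u_*}\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Gamma_c(2^{-n}),$$

where the supremum is over nonzero $u_*\perp\mathcal N(A)$. Taking $\delta_0$ to be a power of $2$ shows that $K_c\le K(c)$ for any method satisfying Definition 1.

**Theorem 3.** *Let $A$ be a compact operator between Hilbert spaces, with singular values $1=s_1\ge s_2\ge\dots>0$ satisfying $s_{j+1}\ge qs_j$ for some $0<q<1$. Let $E$ be the benchmark (3) and $\theta=2/3$. If $A=A^*\ge0$, one may instead take the benchmark of Lemma 2 and $\theta=1/2$. Then every method has the following properties.*

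(i) *If $c\ge1$ and $K_c<\infty$, then*

$$K_1\ln(1+c+K_c)\ge c^\theta/C(q). \tag{14}$$

(ii) *If $\Gamma_1(\delta)\le C_0$ for all $u_*$ and $\delta$, then $K_c=\infty$ whenever $c^\theta>16C_0/q^2$.*

**Proof.** Put $\nu=2$ in the first case and $\nu=1$ in the second, so that $\theta=\nu/(\nu+1)$. With $\alpha=h^\nu$, the approximation error multiplies the component of $u_*$ at the singular value $s$ by at most $\min\{1,(h/s)^\nu\}$. The noise term in $E(\delta)$ is at most $\delta/h$.

Let $\Lambda=2^m\ge\max(4,c,2/q)$ with $m\in\mathbb N$. For $k\ge0$, choose a singular value in $[q\Lambda^{-3k},\Lambda^{-3k}]$ and a corresponding unit singular vector $v_k\in H$. These intervals are disjoint, so the $v_k$ are orthonormal. For $k\ge1$, let $\delta_k$ be the power of $2$ with

$$2\Lambda^{-4k}/c\le\delta_k<4\Lambda^{-4k}/c .$$

These levels have density $1/(4m)$ in the sequence $2^{-n}$.

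We construct $u_*=\sum_{k\ge0}\xi_k\Lambda^{-k}v_k$ recursively, starting with $\xi_0=1$. Given $\xi_0,\dots,\xi_{k-1}$, let $\hat u_k$ be the output of the method for the level $\delta_k$ and the data

$$f_k=A\Big(\sum_{j<k}\xi_j\Lambda^{-j}v_j+\Lambda^{-k}v_k\Big).$$

Put $\xi_k=1$ if $\langle\hat u_k,v_k\rangle\le\Lambda^{-k}/2$, and $\xi_k=0$ otherwise. In both cases

$$\|\hat u_k-u_*\|\ge\Lambda^{-k}/2 . \tag{15}$$

Taking $h=z\Lambda^{-3k}$ in the benchmark, we obtain for every $z>0$

$$\Lambda^kE(\delta_k)\le\Big(\frac zq\Big)^\nu\sum_{i=0}^k\xi_{k-i}\Lambda^{i(1-3\nu)}+\frac2\Lambda+\frac4{cz}. \tag{16}$$

If $\xi_k=1$, then $\|f_k-Au_*\|\le2\Lambda^{-4k-4}\le\delta_k$. With $z=c^{-1/(\nu+1)}$, the right side of (16) is at most $8q^{-2}c^{-\theta}$.

If $\xi_k=0$, then $\|f_k-Au_*\|\le2\Lambda^{-4k}\le c\delta_k$. The term $i=0$ in (16) vanishes, and with $z=\Lambda$ the right side is at most $8q^{-2}/\Lambda$.

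By (15), for every $k\ge1$,

$$\Gamma_1(\delta_k)\ge q^2c^\theta/16\qquad\text{or}\qquad\Gamma_c(\delta_k)\ge q^2\Lambda/16 . \tag{17}$$

Averaging over the noise levels gives

$$\frac{K_1}{c^\theta}+\frac{K_c}{\Lambda}\ge\frac{q^2}{64m}.$$

For (i), take the least $\Lambda=2^m$ with $\sqrt\Lambda\ge256q^{-2}(c+K_c)$. Since $m\le2\sqrt\Lambda$, we have $K_c/\Lambda\le q^2/(128m)$. Hence $K_1\ge q^2c^\theta/(128m)$, and $m\le C(q)\ln(1+c+K_c)$.

Under the hypothesis of (ii), the first alternative in (17) never occurs. Thus $K_c\ge q^22^m/(64m)$ for all large $m$. □

Consider Rule EA with $b\ge1$. Theorem 2 gives $K_1\le Cb$ and

$$K_1\ln(1+c+K_c)\le C\big(c^\theta+b\ln(2bc)\big).$$

It therefore attains (14), up to a constant, simultaneously for all $c$ with $c^\theta\ge b\ln(2bc)$.

For the operators of Theorem 3, the least possible growth of $\ln K_c$ is thus of order $c^{2/3}$ for the Tikhonov benchmark and $c^{1/2}$ for the Lavrentiev benchmark. By part (ii), no method is quasi-optimal both in the usual sense and in the sense of Definition 1.

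## 6. The largest solution in Banach spaces

By Lemma 2 and Theorem 2, Rule EA is stable in every Banach space. We now show that the stability of rule R1′ depends on the geometry of the space.

Let $A$ be nonnegative with $\|A\|\le1$. Fix $b>0$ and an integer $k\ge1$. For the Lavrentiev method, rule R1′ takes the form

$$\alpha(\delta)=\max\{\alpha\in(0,1]:\psi(\alpha)\le b\delta\},\qquad\psi(\alpha)=\|(I-S_\alpha)^kS_\alpha^2\tilde f\|. \tag{18}$$

We call it stable for $A$ if, for all $u_*\in\overline{\mathcal R(A)}$ and $c\ge1$, it is defined for small $\delta$ and all data satisfying (2), and its largest error tends to zero.

Failure occurs already for numerical differentiation in $C[0,1]$. If $Au(t)=\int_0^tu$, then

$$(I-S_\alpha)S_\alpha^2\,1=(\tau-\tau^2/2)e^{-\tau},\qquad\tau=t/\alpha.$$

For $k=1$, $f=0$ and constant noise $c\delta$ with $c>2eb$, the set in (18) is therefore empty.

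A Banach space $X$ is *superreflexive* if every Banach space finitely representable in $X$ is reflexive. The spaces $L^p(0,1)$ have this property exactly for $1<p<\infty$. We use two known facts.

- Ultrapowers of a superreflexive space are reflexive [21].
- Every nonreflexive Banach space contains a basic sequence $(w_i)$ with $\inf\|w_i\|>0$ and bounded partial sums [22].

The ultrapower argument below follows the approach to uniform metastability in [18]; see also [19]. The use of diagonal operators on basic sequences follows [20].

**Theorem 4.** *A real Banach space $X$ is superreflexive if and only if the rule (18) is stable for every nonnegative operator of norm at most $1$ on every closed subspace of $X$. If $X$ is not superreflexive, stability fails for a compact operator on some closed subspace.*

**Proof.** *Suppose that $X$ is superreflexive.* Closed subspaces inherit this property, so we may assume that $A$ acts on $X$. We claim that for each $\varepsilon>0$ there is $\Lambda\ge1$ such that

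$$\min_{a/\Lambda\le\alpha\le a}\|(I-S_\alpha)^kS_\alpha^2x\|\le\varepsilon\qquad\text{for all } a>0,\ \|x\|\le1. \tag{19}$$

Otherwise, choose counterexamples $a_n,x_n$ for $\Lambda=n$. In an ultrapower of $X$ along a free ultrafilter, put $T_t=(S_{ta_n})_n$ and $x=(x_n)_n$. Then $\|T_t\|\le M$, and $\|(I-T_t)^kT_t^2x\|\ge\varepsilon$ for all $0<t\le1$.

The operators $T_t$ commute, and

$$T_s(I-T_t)=\frac{s}{t-s}(T_t-T_s)\to0\qquad(s\to0)$$

in operator norm. By reflexivity, $T_{s_j}x$ converges weakly to some $z$ along a sequence $s_j\to0$. The identity gives $(I-T_t)z=0$ for all $t$.

Moreover, $x-z$ lies in the closed linear span of the ranges of the operators $I-T_t$. On that span $T_s\to0$ strongly. Hence

$$(I-T_s)^kT_s^2x=(I-T_s)^kT_s^2(x-z)\to0,$$

a contradiction. This proves (19).

For $u_*\in\overline{\mathcal R(A)}$ we have $\psi^+(\alpha)=\alpha\|(I-S_\alpha)^{k+1}S_\alpha u_*\|=o(\alpha)$. Fix $R>0$. For small $\delta$, it follows that $\psi^+\le b\delta/2$ on $(0,R\delta]$.

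Apply (19) to $(\tilde f-f)/(c\delta)$, with $\varepsilon=b/(2c)$ and $a=R\delta$. It shows that the rule is defined and that $\alpha(\delta)\ge R\delta/\Lambda$. Since $R$ is arbitrary, the propagated noise, which is at most $Mc\delta/\alpha(\delta)$, tends to zero uniformly.

It remains to treat the approximation error $\|S_{\alpha(\delta)}u_*\|$, and we may assume $u_*\ne0$. We have $\psi^+(\alpha(\delta))=O(\delta)$. A positive accumulation point of the chosen parameters would therefore give $A^{k+1}u_*=0$. This is impossible, because $A$ is injective on $\overline{\mathcal R(A)}$: there $S_\alpha\to0$ strongly, while $S_\alpha=I$ on $\mathcal N(A)$. Hence $\alpha(\delta)\to0$ uniformly in the data, and the rule is stable.

*Suppose that $X$ is not superreflexive.* We first construct a basic sequence $(y_i)_{i\ge0}$ in $X$ and a constant $K\ge1$ bounding the norms of its basis projections $P_i$, of its coefficient functionals, and of the block sums

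$$z_n=\sum_{3^n\le i<3^{n+1}}y_i,\qquad n\ge0.$$

By finite representability and [22], there is $K_0$ such that $X$ contains arbitrarily long finite sequences with basis constant at most $K_0$, terms of norm at least $1$, and partial sums of norm at most $K_0$.

Let $X_0\subset X$ be closed and of finite codimension, and let $r\in\mathbb N$. If such a sequence is long enough, $r+1$ of its partial sums are as close to each other in $X/X_0$ as we wish. Their successive differences form a block sequence. A small perturbation moves it into $X_0$. We obtain $r$ vectors in $X_0$ with basis constant at most $2K_0$, norms at least $1/(2K_0)$, and sum of norm at most $4K_0$.

Start with a unit vector $y_0$ and append such blocks of the required lengths. Place block $n$ in the common kernel of finitely many functionals that norm the span of the preceding vectors up to a factor $1+\varepsilon_n$, where $\prod(1+\varepsilon_n)\le2$. This is Mazur's construction. The projections onto initial groups of whole blocks have norm at most $2$, so the full sequence has basis constant at most $2+8K_0$. This gives $(y_i)$ and $K$.

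On the closed span of the $y_i$, define $Ay_i=\lambda_iy_i$ with $\lambda_i=2^{-i}/K$. Since $A=\sum_i(\lambda_i-\lambda_{i+1})P_i$, this operator is compact and $\|A\|\le1$. The same summation by parts, applied to the decreasing multipliers $\lambda_i/(\alpha+\lambda_i)$, gives $\|I-S_\alpha\|\le K$. So $A$ is nonnegative.

Take $u_*=y_0$ and $\tilde f=\lambda_0y_0+c\delta z_n/K$. The coefficient of $y_0$ shows that $\psi(\alpha)\ge\kappa\alpha^2$ on $(0,1]$, with $\kappa=\kappa(K,k)>0$. Put $\delta=\kappa\lambda_{3^n}^2/(2b)$. Then $\psi>b\delta$ on $[\lambda_{3^n},1]$.

For $\lambda_{3^{n+1}}\le\alpha\le\lambda_{3^n}$, block $n$ contains an index $i$ with $\alpha\le\lambda_i\le2\alpha$. The coefficient of $y_i$ gives

$$\psi(\alpha)\ge\frac{c\delta}{9\cdot2^kK^2}>b\delta\qquad\text{if } c>9\cdot2^kK^2b .$$

For such a fixed $c$, the rule is either undefined or chooses $\alpha<\lambda_{3^{n+1}}$. In the latter case let $i=3^{n+1}-1$. The coefficient of $y_i$ in $u_\alpha-u_*$ is at least $c\delta/(2K\lambda_i)$, which is a fixed positive multiple of $2^{3^n}$. Since $\delta\to0$ as $n\to\infty$, the rule is not stable. □

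## 7. Conclusion

For the Tikhonov method, the equation $k=1/2$, $s=0$ of the family in [1] yields both stability and an oracle inequality on average over noise levels, once its solution is selected by the equal-area principle. Underestimation by a factor $c$ costs at most $C\exp(Cc^{2/3})$. For the compact operators of Theorem 3, no method improves the exponent, and the averaging is necessary. The same rule applies in arbitrary Banach spaces and to nonlinear problems under the hypotheses of Section 3. Rule R1′ is stable for all nonnegative operators on all closed subspaces only in superreflexive spaces.

Our estimates compare the error with a worst-case benchmark $E(\delta)$, and not with the least error for the actual noise vector. We have not shown that the exponent $\theta=1$ in Lemmas 3 and 4 is optimal. The constants have not been optimized, and a practical value of $b$ remains to be determined by numerical experiments.
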